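# When Does Data Augmentation Improve Linear Separation Capacity? A Phase Transition in the Ambient Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the product manifold model of self-supervised learning, each class is a product of a $d_s$-dimensional invariant factor and a $d_v$-dimensional nuisance factor, embedded isometrically in $\mathbb R^D$. Wang (2023) argued that augmentation lowers the dimension governing the optimal separation distance from $d=d_s+d_v$ to $d_s$. The unsupervised lower bound in that work, however, uses manifolds that are not products. We determine both optimal rates over the same class of $C^\beta$ product manifolds, up to constants, and find that the comparison depends on $D$. The rate with augmentation is always $(\log n/n)^{\beta/d_s}$. Without augmentation, and for $d_s,d_v\ge2$, it is $(\log n/n)^{\beta/\max(d_s,d_v)}$ when $D=d+2$ and $(\log n/n)^{\beta/d}$ when $D\ge d+3$. Thus unlimited augmentation can fail to improve the rate, and one more ambient coordinate restores its full benefit. The same transition occurs near generic products of spherical submanifolds, in codimensions up to a quadratic function of the dimension.

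## 1 Introduction

### 1.1 Self-Supervised Learning and Linear Separation

A representation learned from unlabeled data is most useful when a linear classifier can read the classes from it. Wang (2023) measures this ability by the smallest distance $\delta(\mathcal M)$ between class manifolds at which such a representation can be learned. In the model of Wang (2022, 2023), each manifold is isometric to a product $\mathcal N_s\times\mathcal N_v$, and augmentation resamples the second coordinate. The main conclusion is that augmentation improves the optimal rate from $(\log n/n)^{1/d}$ to $(\log n/n)^{1/d_s}$.

Two things change between these rates. The learner receives augmented data, and the manifolds are restricted to be products. Indeed, the hard instances for unsupervised learning (Wang, 2023, Theorem 3) contain a cube with a small cube removed, which is not a product. Does the improvement come from observing the augmentations, or from the geometry that the model assumes?

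Earlier work does not decide this question. For general smooth manifolds, Arias-Castro, Chen and Lerman (2011) cluster exactly at distance about $(\log n/n)^{2/d}$, and Aamari and Levrard (2019) estimate $C^\beta$ manifolds at rate $(\log n/n)^{\beta/d}$; see also Kim and Zhou (2015). Recent results cover thresholds for nearest-neighbor graphs (Kinger, Dyballa and Zucker, 2026) and minimax spectral estimation on several manifolds (Chen and Li, 2026). None of them uses product structure. Pfau et al. (2020) and Zhang, Moscovich and Singer (2021) extract product structure from unlabeled data, but do not give minimax separation rates.

### 1.2 Rigid Products and Unsupervised Learning

We compare the two kinds of data over one class. The manifolds have no boundary, a lower bound on reach, and $\beta$ bounded derivatives. The model requires $D\ge d+2$, and for $d_s,d_v\ge2$ the optimal rates are as follows.

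| | $D=d+2$ | $D\ge d+3$ |
|---|---|---|
| Without augmentation | $(\log n/n)^{\beta/\max(d_s,d_v)}$ | $(\log n/n)^{\beta/(d_s+d_v)}$ |
| With augmentation | $(\log n/n)^{\beta/d_s}$ | $(\log n/n)^{\beta/d_s}$ |

The numerator $\beta$ is familiar from manifold estimation. It does not conflict with Wang's lower bounds, whose instances have boundaries and a component of vanishing weight. Our contribution concerns the denominators.

When $D=d+2$ and $d_v\le d_s$, unlabeled points alone attain the best rate available from unlimited augmentation. The starting point is a theorem of Moore (1971), which forces each manifold to be a product in unknown orthogonal coordinates. These coordinates may differ between classes, and the classes may be much closer than a generic manifold estimator can resolve. We show that the coordinates and both factors can nevertheless be recovered from the mixed sample.

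### 1.3 One More Dimension Restores the Benefit of Augmentation

With one spare coordinate, small caps of a product manifold can be folded up or down without changing its intrinsic geometry. There are about $h^{-d}$ caps of radius $h$, and a fold is invisible unless a sample lands on it. This gives an unsupervised lower bound inside the product model for every $D\ge d+3$.

The transition is not confined to codimension two. For $d_s,d_v\geq7$, it occurs near generic products of spherical submanifolds with codimensions up to $d_s^2/4$ and $d_v^2/4$.

### 1.4 Consequences for the Downstream Classifier

Above each threshold, one label per manifold gives a linear classifier with zero error. A logarithmic factor below it, every classifier has constant worst-case error, even if all $n$ samples are labeled.

## 2 Model and Optimal Rates

### 2.1 A Regular Product Manifold Model

Fix integers $K\ge2$, $\beta\ge2$ and $d_s,d_v\ge1$, and a constant $L$. Put
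$$d=d_s+d_v,\qquad d_*=\max(d_s,d_v),\qquad \rho_n(q)=\left(\frac{\log n}{n}\right)^{\beta/q}.$$
All manifolds are $C^\infty$, compact, connected and without boundary.

A submanifold $\mathcal N\subset B(0,L)\subset\mathbb R^D$ is *regular* if its reach is at least $1/L$ and every $x\in\mathcal N$ has a chart
$$u\mapsto x+u+g_x(u)\in\mathcal N,\qquad u\in T_x\mathcal N,\quad |u|<1/L.$$
Here $g_x$ takes values in $(T_x\mathcal N)^\perp$, $g_x(0)=0$, $Dg_x(0)=0$, and the derivatives of $g_x$ of orders $1,\dots,\beta$ are bounded by $L$.

The samples $X_1,\dots,X_n$ are independent with law $\pi=\sum_{k=1}^Kw_k\pi_k$.

**Assumption 1.** For each $k$:

1. $\mathcal M_k=T_k(\mathcal N_{s,k}\times\mathcal N_{v,k})$ is regular, where $T_k$ is a smooth isometric embedding of a Riemannian product with factors of dimensions $d_s$ and $d_v$.
2. $\pi_k$ is the law of $T_k(\phi,\psi)$, where $\phi$ and $\psi$ are independent, the density of $\phi$ lies in $[1/L,L]$, and $\psi$ is uniform.
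3. $w_k\ge1/L$.

Write $\mathcal P_D$ for this class and $\delta(\mathcal M)=\min_{k\ne k'}\operatorname{dist}(\mathcal M_k,\mathcal M_{k'})$. The class is empty for $D\le d+1$: a compact hypersurface has a point where all sectional curvatures are positive, whereas the mixed curvatures of a product vanish. We take $D\ge d+2$ fixed and $L$ sufficiently large throughout.

*Without augmentation*, the learner observes $X_1,\dots,X_n$. *With augmentation*, it also observes the whole fiber $T_k(\{\phi_i\}\times\mathcal N_{v,k})$ through each $X_i=T_k(\phi_i,\psi_i)$.

### 2.2 Linearly Separable Representations and Fitted Models

Following Wang (2023), $\Theta:\mathbb R^D\to\mathbb R^\ell$ is *linearly separable* if, for every division of the manifolds into two groups, the images of the groups are strictly separated by a hyperplane. We call $\rho_n$ the *optimal rate* for a class if there are constants $c,C>0$ with the following properties.

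* Some learned representation with $\ell=K$ is linearly separable with probability tending to one, uniformly over models with $\delta(\mathcal M)\ge C\rho_n$.
* For every learned representation with $\ell\le n^{1/3}$, there are models with $\delta(\mathcal M)\ge c\rho_n$ under which it is linearly separable with probability tending to zero.

All our upper bounds use one procedure. Given $\delta_n$, a *fit* is a tuple $(\mathcal M'_1,\dots,\mathcal M'_K)$ from the class such that $\delta(\mathcal M')\ge\delta_n$ and every observed point lies within $n^{-\beta}$ of $\bigcup_j\mathcal M'_j$. Given a fit, let $\hat\Theta(x)$ be the $j$th coordinate vector, where $\mathcal M'_j$ is nearest to $x$.

A fit exists whenever $\delta(\mathcal M)\ge\delta_n$. It can be chosen measurably as the first fit in a countable Hausdorff-dense family of admissible tuples. We make no claim of computational efficiency.

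## 3 Unsupervised Learning on Product Manifolds

Call a manifold *split* if it equals $\mathcal S+\mathcal V$, where $\mathcal S\subset E$ and $\mathcal V\subset F$ are submanifolds of dimensions $d_s$ and $d_v$, and $\mathbb R^D=E\oplus F$ is an orthogonal decomposition. We use the following classical result.

**Theorem (Moore, 1971).** *Let $\mathcal N_1,\mathcal N_2$ be compact connected Riemannian manifolds of dimensions $m_1,m_2\ge2$. Every smooth isometric immersion of $\mathcal N_1\times\mathcal N_2$ in $\mathbb R^{m_1+m_2+2}$ is, in suitable orthogonal coordinates, a product of immersions $\mathcal N_i\to\mathbb R^{m_i+1}$.*

So, for $d_s,d_v\geq2$, every manifold in $\mathcal P_{d+2}$ is split and its factors are hypersurfaces. If the labels and the subspaces were known, one could estimate each factor from the projected sample. Our main result shows that knowing neither costs only a constant.

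**Theorem 1.** *If $d_s,d_v\ge2$, the optimal rate for $\mathcal P_{d+2}$ without augmentation is $\rho_n(d_*)$.*

An entropy bound first shows that a fit is accurate on most of each manifold. Next, agreement on a fixed fraction of the extreme points determines the splitting, with no loss of accuracy. Finally, accuracy spreads to the whole manifold: the part of one factor that is already recovered identifies the class of samples at the frontier of the other.

Is this gain available in every ambient dimension? It is not.

**Theorem 2.** *If $D\ge d+3$, the optimal rate for $\mathcal P_D$ without augmentation is $\rho_n(d)$. The lower bound holds even when every $\mathcal M_k$ is isometric to a known product of round spheres and is sampled uniformly.*

## 4 Learning with Data Augmentation

The observed fibers fill each manifold at resolution $(\log n/n)^{1/d_s}$. The usual local polynomial argument then gives the benchmark for our comparison.

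**Theorem 3.** *For every $D\ge d+2$, the optimal rate for $\mathcal P_D$ with augmentation is $\rho_n(d_s)$.*

**Corollary 1.** *Let $d_s,d_v\ge2$. Data augmentation improves the optimal rate for $\mathcal P_D$ if and only if $D\ge d+3$ or $d_v>d_s$.*

## 5 The Transition in Higher Codimension

The instances in Theorem 2 are perturbations of a manifold that leaves a coordinate unused. What happens near a manifold that curves into every normal direction?

Let $\alpha$ be the second fundamental form of a submanifold of a Euclidean space. Call the submanifold *nondegenerate* if, at every point, the only linear map $\Lambda$ from the tangent space to the normal space satisfying
$$\langle\alpha(X,X'),\Lambda X''\rangle=\langle\alpha(X'',X'),\Lambda X\rangle\quad\text{for all tangent }X,X',X''\tag{1}$$
is zero. Round hyperspheres of dimension at least two are examples.

The Gauss equation is a classical source of rigidity (Berger, Bryant and Griffiths, 1983). For splitting theorems under other conditions on $\alpha$, see Dajczer and Tojeiro (2019).

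**Proposition 1.** *Let $m\ge7$ and $1\le p\le m^2/4$. Among the smooth embeddings of an $m$-dimensional manifold in a round hypersphere of $\mathbb R^{m+p}$, those that are nondegenerate in $\mathbb R^{m+p}$ form an open dense set.*

Let $\mathcal M^\circ=\mathcal S^\circ+\mathcal V^\circ$ be split in $\mathbb R^{D_0}=E^\circ\oplus F^\circ$, with both factors on the sphere of radius $1/\sqrt2$ about the origin. For $D\ge D_0$, let $\mathcal P_D(\mathcal M^\circ,\varepsilon)$ consist of the models in $\mathcal P_D$ such that, for each $k$:

* the factors $\mathcal N_{s,k},\mathcal N_{v,k}$ are $\mathcal S^\circ,\mathcal V^\circ$, with arbitrary Riemannian metrics;
* $T_k$ is within $\varepsilon$ of the inclusion in $C^2(\mathcal M^\circ)$.

**Theorem 4.** *Suppose $\mathcal S^\circ$ and $\mathcal V^\circ$ are nondegenerate in $E^\circ$ and $F^\circ$. Take $L$ sufficiently large and then $\varepsilon>0$ sufficiently small. Without augmentation, the optimal rate for $\mathcal P_D(\mathcal M^\circ,\varepsilon)$ is*
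$$\rho_n(d_*)\quad\text{if }D=D_0,\qquad\qquad\rho_n(d)\quad\text{if }D>D_0.$$
*With augmentation, it is $\rho_n(d_s)$ for every $D\ge D_0$.*

## 6 Impact on the Downstream Classifier

The definition of linear separability is sensitive to a single misplaced point. The next result shows that the same exponents govern the misclassification rate.

**Theorem 5.** *Take any class and type of data in Theorems 1–4, and let $\rho_n(q)$ be its optimal rate. Suppose labels are constant on each manifold.*

1. *If $\delta(\mathcal M)\ge C\rho_n(q)$, then with probability tending to one, every linear classifier on $\hat\Theta$ that is correct at one point of each manifold has zero error.*
2. *Give $\mathcal M_1$ and $\mathcal M_2$ opposite labels. Every classifier has expected error at least $c$ under some model with $\delta(\mathcal M)\ge cn^{-\beta/q}$, even if it is told the manifold of every sample.*

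For example, let $D\ge d+3$ and $\rho_n(d_s)\ll\delta_n\ll n^{-\beta/d}$. Over models with $\delta(\mathcal M)\geq\delta_n$, augmentation and $K$ labels give zero error, while $n$ labels without augmentation leave a constant worst-case error. If $D=d+2$ and $2\le d_v\le d_s$, zero error is attainable without augmentation throughout this range.

## 7 Concluding Remarks

The product model gives the learner a geometric constraint as well as a way to generate data. When the embedding is rigid and $d_v\le d_s$, the constraint is worth as much as the augmented data. When the embedding can fold, the constraint alone does not improve the rate.

We have not determined the unsupervised rate for $\mathcal P_{d+2}$ when a factor is one-dimensional, since Moore's theorem does not cover that case. Efficient algorithms and approximately isometric embeddings also remain to be studied.

## Appendix A: Proof

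Constants $c,C$ may depend on $\beta,L,K$, the dimensions and $\mathcal M^\circ$. They do not depend on $n$ or on the constant $A$ below. Only in Section A.6 may they depend on $\varepsilon$. We write $d_H$ for Hausdorff distance and take $n$ large.

### A.1 Geometric Preliminaries

We use standard consequences of positive reach (Federer, 1959; Aamari and Levrard, 2019). For a regular $m$-dimensional $\mathcal N$ and $x,y\in\mathcal N$:

* for $r\le c$, the set $\mathcal N\cap B(x,r)$ lies in the chart at $x$ and has volume between $cr^m$ and $Cr^m$, so that $c\le\operatorname{vol}\mathcal N\le C$;
* the second fundamental form is bounded by $L$;
* $\operatorname{dist}(y-x,T_x\mathcal N)\le L|y-x|^2/2$.

The factors of a regular split manifold are regular, since charts and nearest points project to each factor. Assumption 1 gives $\operatorname{vol}\mathcal N_{s,k}\ge1/L$ and hence $\operatorname{vol}\mathcal N_{v,k}\le C$. Thus $\pi\ge c\operatorname{vol}$ on each $\mathcal M_k$.

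We also need a Remez-type inequality. Consider vector-valued polynomials $p$ of bounded degree on a fixed ball, or on a product of spheres of positive dimension. For every subset $U$ of measure at least $\theta>0$,
$$\sup|p|\le C_\theta\sup_U|p|.\tag{2}$$
Otherwise, a limit of normalized counterexamples would be a nonzero analytic function vanishing on a set of positive measure.

**Lemma 1.** *For every regular $\mathcal N'$ there is a map $G$ on $\mathbb R^D$, with at most $C$ components and $C^\beta$ norm at most $C$, such that*
$$c\operatorname{dist}(x,\mathcal N')\le|G(x)|\le C\operatorname{dist}(x,\mathcal N')\qquad(|x|\le2L).$$

*Proof.* Take a maximal $r$-separated set $\{x_i\}\subset\mathcal N'$, with $r$ a small constant. Choose smooth cutoffs $0\le\chi_i\le1$ equal to one on $B(x_i,r)$ and supported in $B(x_i,2r)$. Split $x-x_i=u_i+y_i$ into tangent and normal parts. Let $G$ consist of the blocks $\chi_i(x)(y_i-g_{x_i}(u_i))$ and the scalar $\prod_i(1-\chi_i(x))$.

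All components vanish on $\mathcal N'$, which gives the upper bound. If some $\chi_i(x)\ge1/2$, that block has norm at least $\operatorname{dist}(x,\mathcal N')/2$. Otherwise the last component is at least $c$. ∎

On $\mathcal N'$, the derivative $DG$ vanishes on tangent vectors and is bounded below on normal vectors. Hence, if $x'$ is the nearest point of $\mathcal N'$ to $x$, every unit vector $w$ satisfies
$$\operatorname{dist}(w,T_{x'}\mathcal N')\le C\big(|DG(x)w|+|x-x'|\big).\tag{3}$$

**Lemma 2.** *Let $\mathcal N,\mathcal N'$ be regular, $m=\dim\mathcal N$ and $f=\operatorname{dist}(\cdot,\mathcal N')$. For each $\theta>0$ there are $\tau\in(0,1/4)$ and $C_\theta$ such that the following holds for $h\le c$. If $x\in\mathcal N$, $Z\subset\mathcal N\cap B(x,h)$, and the points of $\mathcal N$ within $\tau h$ of $Z$ have volume at least $\theta h^m$, then*
$$\sup_{\mathcal N\cap B(x,3h)}f\le C_\theta\Big(h^\beta+\sup_Zf\Big).$$

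*Proof.* On $|u|\le3$, the map $u\mapsto G(x+hu+g_x(hu))$ is within $Ch^\beta$ of its Taylor polynomial $p$ of degree $\beta-1$. In these coordinates, the $\tau$-neighborhood of $Z$ has measure at least $c\theta$. By (2) and equivalence of norms on polynomials,
$$\sup|p|\le C_\theta\Big(\sup_Z|p|+C\tau\sup|p|\Big).$$
Choose $\tau$ to absorb the last term, and apply Lemma 1. ∎

**Lemma 3.** *Let $\mathcal N,\mathcal N'$ be regular of equal dimension. If every point of $\mathcal N$ is within $\eta\le c$ of $\mathcal N'$, then $d_H(\mathcal N,\mathcal N')\le\eta$.*

*Proof.* We have $|G|\le C\eta$ on $\mathcal N$. Taylor's formula with step $\sqrt\eta$ gives $|DG(x)w|\le C\sqrt\eta$ for unit $w\in T_x\mathcal N$. By (3), the nearest-point projection $\mathcal N\to\mathcal N'$ is a local diffeomorphism. Its image is open and closed, so it is onto. ∎

**Lemma 4.** *Let $\mathcal N$ be regular and let $H:\mathbb R^D\to\mathbb R$ have first and second derivatives bounded by $C$. For $0<t\le1$,*
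$$\operatorname{vol}\{x\in\mathcal N:|H(x)|\le\eta,\ |\nabla_{\mathcal N}H(x)|\ge t\}\le C\eta/t^2.$$

*Proof.* Let $m=\dim\mathcal N$. Cover the set by at most $Ct^{-m}$ balls of radius $ct$ centered in it. In the chart of each ball, one fixed directional derivative of $H$ is at least $t/2$. By Fubini's theorem, each ball contributes at most $Ct^{m-1}\eta/t$. ∎

For a regular split manifold $\mathcal S+\mathcal V$, let $\nu$ and $\mu$ be independent and uniform on the unit spheres of $E$ and $F$. Let $s(\nu)$ maximize $\langle\nu,\cdot\rangle$ on $\mathcal S$ and let $v(\mu)$ maximize $\langle\mu,\cdot\rangle$ on $\mathcal V$, with measurable choices. Put $x(\nu,\mu)=s(\nu)+v(\mu)$. Both $\nu$ and $\mu$ are normal to the manifold at this point.

**Lemma 5.** *The laws of $s(\nu)$, $v(\mu)$ and $x(\nu,\mu)$ have densities at most $C$ with respect to volume.*

*Proof.* We use the Gauss map as in Chern and Lashof (1957). If $s(\nu)\in U$, then $\nu$ lies in the image of the unit normal bundle over $U$ under $(s,\nu)\mapsto\nu$. The Jacobian of this map is the absolute determinant of a shape operator, which is bounded. The area formula gives $\mathbb P(s(\nu)\in U)\le C\operatorname{vol}U$. The same holds for $v(\mu)$, and the two points are independent. ∎

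### A.2 Proof for the Upper Bounds in Theorems 2 and 3

This argument applies to any subclass of $\mathcal P_D$. It therefore also gives the upper bounds $\rho_n(d)$ and $\rho_n(d_s)$ in Theorem 4. Put $q=d$ without augmentation and $q=d_s$ with it. Let $h=(A\log n/n)^{1/q}$.

**Step 1: the observations are dense.** For fixed $\tau$ and large $A$, the observed points on each $\mathcal M_k$ are $\tau h$-dense in it with probability tending to one. Without augmentation, this follows from a union bound over a net.

With augmentation, note that $T_k(\mathcal N_{s,k}\times\{\psi\})$ is totally geodesic in $\mathcal M_k$. Its second fundamental form in $\mathbb R^D$ is thus bounded, and small geodesic balls of radius $r$ in $\mathcal N_{s,k}$ have volume at least $cr^{d_s}$. The same union bound makes the $\phi_i$ dense at scale $\tau h$ in $\mathcal N_{s,k}$, and hence their fibers are dense at that scale in $\mathcal M_k$.

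**Step 2: every fit is close.** Fix a fit and $x\in\mathcal M_k$. Assign each observed point of $\mathcal M_k\cap B(x,h)$ to a fitted manifold within distance $n^{-\beta}\le h^\beta$. The $\tau h$-neighborhoods of these $K$ groups cover $\mathcal M_k\cap B(x,h/2)$, so one has volume at least $ch^d/K$. With $\tau$ chosen from Lemma 2, we get $\operatorname{dist}(x,\bigcup_j\mathcal M'_j)\le Ch^\beta$.

Take $\delta_n>2Ch^\beta$. Since $\mathcal M_k$ is connected, there is a single $j(k)$ with
$$\sup_{x\in\mathcal M_k}\operatorname{dist}(x,\mathcal M'_{j(k)})\le Ch^\beta.\tag{4}$$

**Step 3: linear separability.** Lemma 3 turns (4) into $d_H(\mathcal M_k,\mathcal M'_{j(k)})\le Ch^\beta$. Both tuples are $\delta_n$-separated. Hence $k\mapsto j(k)$ is a permutation, and $\hat\Theta$ equals the $j(k)$th coordinate vector on all of $\mathcal M_k$. It is therefore linearly separable. ∎

### A.3 Splitting near a Nondegenerate Product

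For a split manifold, $P$ and $Q=I-P$ denote the orthogonal projections onto $E$ and $F$.

**Lemma 6.** *In Theorem 4, let $D=D_0$ and let $\varepsilon$ be small. Every manifold in the class is split, with $\|P-P^\circ\|\le C\varepsilon$. Moreover, for unit $e\in F$ and $z\in\mathbb R$,*
$$\operatorname{vol}\{v\in\mathcal V:|\langle e,v\rangle-z|\le\lambda\}\le\zeta(\lambda+\varepsilon),$$
*where $\zeta$ depends only on $\mathcal M^\circ$ and $\zeta(r)\to0$ as $r\to0$.*

*Proof.* First, every affine hyperplane of $F^\circ$ meets $\mathcal V^\circ$ in a null set. Otherwise some $\langle e,\cdot\rangle$, with $0\ne e\in F^\circ$, is constant on a set of positive volume. Its gradient and Hessian on $\mathcal V^\circ$ vanish almost everywhere on that set. At such a point, $e$ is normal and orthogonal to all values of the second fundamental form. Any $\Lambda$ with range $\mathbb Re$ then satisfies (1), a contradiction. The same holds for $\mathcal S^\circ$. In particular, the tangent vectors of the two factors span $E^\circ$ and $F^\circ$.

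Let $T$ be an embedding in the class, with second fundamental form $\alpha$. Fix a point. Let $X,X',X''$ be unit tangent vectors to the first factor and $Y$ a unit tangent vector to the second. Put $b=\max_{X,Y}|\alpha(X,Y)|$. Since the induced metric is a product, the Gauss equation gives
$$\langle\alpha(X,X'),\alpha(X'',Y)\rangle=\langle\alpha(X'',X'),\alpha(X,Y)\rangle.$$

Replace $\alpha(X,X')$ and $\alpha(X'',X')$ by the corresponding values for $\mathcal S^\circ$. This changes each side by at most $C\varepsilon b$. By nondegeneracy and compactness, the component of $\alpha(X,Y)$ normal to $\mathcal S^\circ$ in $E^\circ$ is at most $C\varepsilon b$. By symmetry, so is the component normal to $\mathcal V^\circ$ in $F^\circ$. The component tangent to $\mathcal M^\circ$ is also at most $C\varepsilon b$, because $\alpha$ is normal to $T$. Thus $b\le C\varepsilon b$, and $b=0$.

The next argument is Moore's (1971). In product coordinates the mixed Christoffel symbols vanish, so all mixed second derivatives of $T$ vanish. Hence $T(s+v)=T_1(s)+T_2(v)$. The spans $E$ and $F$ of the images of $dT_1$ and $dT_2$ are orthogonal, again because the metric is a product.

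These spans contain $C\varepsilon$-perturbations of fixed bases of $E^\circ$ and $F^\circ$. Therefore $E\oplus F=\mathbb R^{D_0}$, the manifold is split, and $\|P-P^\circ\|\le C\varepsilon$.

Finally, $\mathcal V$ is the image of $\mathcal V^\circ$ under a map $C\varepsilon$-close to the inclusion in $C^1$. The set in the statement pulls back into a slab of width $C(\lambda+\varepsilon)$ in $F^\circ$. Since hyperplane sections are null, compactness shows that the volume of $\mathcal V^\circ$ in a slab tends to zero uniformly with the width. ∎

### A.4 Recovering the Splitting

**Proposition 2.** *Let $\mathcal N=\mathcal S+\mathcal V$ and $\mathcal N'=\mathcal S'+\mathcal V'$ both belong to the class in Theorem 1, or both to the class in Theorem 4 with $D=D_0$. Define $x(\nu,\mu)$ from $\mathcal N$, and suppose that, for some $0<\eta\le c$,*
$$\mathbb P\{\operatorname{dist}(x(\nu,\mu),\mathcal N')\le\eta\}\ge\frac1{2K}.$$
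*After possibly exchanging the names of the factors of $\mathcal N'$, we have $\|P'-P\|\le C\eta$.*

*Proof.* Put $t=\eta^{1/3}$ and $\theta=1/(4K)$.

**Step 1: tangent spaces agree.** Let $G$ be the map of Lemma 1 for $\mathcal N'$. Apply Lemma 4 on $\mathcal N$ to each component of $G$, and then Lemma 5. Discarding probability at most $C\eta^{1/3}$ and using (3), we obtain a set $\Omega$ of pairs $(\nu,\mu)$ of probability at least $\theta$ with the following property. The point $x=x(\nu,\mu)$ and its nearest point $x'\in\mathcal N'$ satisfy
$$|x-x'|\le\eta,\qquad\angle(T_x\mathcal N,T_{x'}\mathcal N')\le Ct,\tag{5}$$
where $\angle$ is the largest principal angle.

**Step 2: a rough bound.** In the setting of Theorem 4, Lemma 6 gives $\|P'-P\|\le C\varepsilon$.

In the setting of Theorem 1, the normal space of $\mathcal N$ at $x$ is $\operatorname{span}(\nu,\mu)$. The normal spaces of $\mathcal N'$ are invariant under $P'$. By (5), $P'\nu$ and $P'\mu$ are within $Ct$ of $\operatorname{span}(\nu,\mu)$ on $\Omega$. Hence, on $\Omega$,
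$$|QP'\nu\wedge\mu|+|PP'\nu\wedge\nu|+|QP'\mu\wedge\mu|\le Ct.$$
By (2), this holds for all $\nu,\mu$, with a larger constant.

Taking $\mu\perp QP'\nu$ gives $\|QP'P\|\le Ct$. Taking $\nu$ to be the normalized sum of two orthonormal eigenvectors of $PP'P|_E$ shows that the eigenvalues of this operator differ by at most $Ct$. The same holds for $QP'Q|_F$. So $P'$ is within $Ct$ of $\lambda_1P+\lambda_2Q$ for some scalars $\lambda_1,\lambda_2$. Since the spectrum of $P'$ is $\{0,1\}$, it is within $Ct$ of $P$ or of $Q$. In the second case, exchange the factors of $\mathcal N'$.

In both settings, $\omega=\|P'-P\|$ is now smaller than any prescribed constant, provided $\eta$ and $\varepsilon$ are small enough.

**Step 3: linearization.** Let $\tilde\mu$ be an independent copy of $\mu$. By Jensen's inequality, both $(\nu,\mu)$ and $(\nu,\tilde\mu)$ lie in $\Omega$ with probability at least $\theta^2$. On this event, write $\tilde x=x(\nu,\tilde\mu)$ and let $\tilde x'$ be its nearest point on $\mathcal N'$.

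Since $\tilde x-x=v(\tilde\mu)-v(\mu)\in F$, we have $|P'(\tilde x-x)|\le C\omega$. Thus $P'\tilde x'-P'x'$ is a chord of $\mathcal S'$ of length at most $C(\omega+\eta)$. It is within $C(\omega+\eta)^2$ of $T_{P'x'}\mathcal S'\subset T_{x'}\mathcal N'$. Taking its inner product with $\nu\perp T_x\mathcal N$ and using (5) gives
$$|\langle QP'\nu,\,v(\tilde\mu)-v(\mu)\rangle|\le2\eta+C(\omega+\eta)(t+\omega+\eta).\tag{6}$$

**Step 4: anti-concentration.** There is a constant $\lambda>0$ such that, for all unit $e\in F$ and all $z\in\mathbb R$,
$$\mathbb P\{|\langle e,v(\tilde\mu)\rangle-z|\le\lambda\}\le\theta^2/3.\tag{7}$$
For Theorem 4, this follows from Lemmas 5 and 6, with one $\lambda$ valid for all small $\varepsilon$. For Theorem 1, the gradient of $\langle e,\cdot\rangle$ along $\mathcal V$ at $v(\tilde\mu)$ has norm $|e\wedge\tilde\mu|$. This is below $\lambda^{1/3}$ with probability at most $C\lambda^{1/3}$. Lemmas 4 and 5 bound the rest of the event in (7) by $C\lambda^{1/3}$.

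Decreasing $\lambda$ if necessary, we also have $|QP'\nu|\ge\lambda\|QP'P\|$ except with probability $\theta^2/3$. This follows by considering the coordinate of $\nu$ along a top singular vector. Now apply (7) conditionally on $(\nu,\mu)$. For some triple satisfying (6), the left side of (6) is at least $\lambda^2\|QP'P\|$.

Write $\Delta=P'-P$. Since $P'$ is a projection, $P\Delta P=-P\Delta^2P$ and $Q\Delta Q=Q\Delta^2Q$. Therefore $\omega\le\|QP'P\|+\omega^2$, and
$$\lambda^2(\omega-\omega^2)\le2\eta+C(\omega+\eta)(t+\omega+\eta).$$
By Step 2, $t+\omega+\eta$ is small. Absorbing terms gives $\omega\le C\eta$. ∎

### A.5 Proof for the Upper Bound $\rho_n(d_*)$ in Theorems 1 and 4

By Moore's theorem or Lemma 6, all true and fitted manifolds are split. Put $h=(A\log n/n)^{1/d_*}$. We prove (4) simultaneously for all fits. Step 3 of Section A.2 then completes the proof.

**Step 1: every fit covers most of the mass.** Cover a regular $m$-manifold by $Ch^{-m}$ charts of radius $h$. Replace each chart by its Taylor polynomial of degree $\beta-1$, and round the coefficients to multiples of $h^\beta$. This approximates the manifold within Hausdorff distance $Ch^\beta$ by one of at most $\exp(Ch^{-m}\log n)$ fixed sets.

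Apply this to each factor, and take Minkowski sums and unions. Every union of $K$ regular split manifolds is then within $Ch^\beta$ of one of at most
$$\exp(Ch^{-d_*}\log n)=\exp(Cn/A)$$
fixed sets. For a fit, all samples lie in the $Ch^\beta$-neighborhood of its approximating set. A fixed set of mass at most $1-\gamma$ contains all samples with probability at most $e^{-\gamma n}$. Hence, for any fixed $\gamma>0$ and large $A$, with probability tending to one every fit satisfies
$$\pi\Big\{x:\operatorname{dist}\Big(x,\bigcup_j\mathcal M'_j\Big)>\eta\Big\}\le\gamma,\qquad\eta=Ch^\beta.\tag{8}$$

**Step 2: one fitted manifold has the correct splitting.** Fix $k$ and write $\mathcal M_k=\mathcal S+\mathcal V$. By Lemma 5, the law of $x(\nu,\mu)$ is at most $C\pi$. Fix $\gamma$ with $C\gamma\le1/2$. By (8), some $\mathcal M'_j=\mathcal S'+\mathcal V'$ is within $\eta$ of $x(\nu,\mu)$ with probability at least $1/(2K)$. Proposition 2 and Lemma 5 give
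$$\|P'-P\|\le Ch^\beta,\qquad\operatorname{vol}\{x\in\mathcal M_k:\operatorname{dist}(x,\mathcal M'_j)\le\eta\}\ge c.\tag{9}$$

Put $f=\operatorname{dist}(\cdot,\mathcal S')$ and $g=\operatorname{dist}(\cdot,\mathcal V')$. Since $\operatorname{dist}(x,\mathcal M'_j)^2=f(P'x)^2+g(Q'x)^2$, all $s\in\mathcal S$ and $v\in\mathcal V$ satisfy
$$\Big|\operatorname{dist}(s+v,\mathcal M'_j)-\sqrt{f(s)^2+g(v)^2}\Big|\le Ch^\beta.\tag{10}$$
By (9) and (10), there is a constant $C_0$ with two properties:

* (a) The sets $\{s\in\mathcal S:f(s)\le C_0h^\beta\}$ and $\{v\in\mathcal V:g(v)\le C_0h^\beta\}$ have volume at least $c$.
* (b) If $s+v\in\mathcal M_k$ is within $n^{-\beta}$ of $\mathcal M'_j$, then $f(s)\le C_0h^\beta$ and $g(v)\le C_0h^\beta$.

**Step 3: two graphs.** Fix a maximal $h$-separated subset of $\mathcal S$, independently of the data. Join two nodes when their distance is less than $2h$. This graph is connected, has degrees at most $C$, and has fewer than $n$ nodes. Build the same graph on $\mathcal V$. Each definition below is made symmetrically for the two factors.

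Call a node $y$ *good* if $f\le C_1h^\beta$ on $\mathcal S\cap B(y,h)$. By (a) and averaging, there are constants $c_1,\theta_1>0$ such that $\{f\le C_0h^\beta\}$ has volume at least $\theta_1h^{d_s}$ in at least $c_1h^{-d_s}$ of these balls. By Lemma 2, their centers are good once $C_1$ is large. Call a set of at least $c_1h^{-d_s}$ nodes *large*. On $\mathcal V$, use $g$ and $d_v$. The good nodes then form a large set in each graph.

Choose $\theta_0$ so that a ball of radius $h/4$ in either factor has volume at least $\theta_0h^m$, where $m$ is the dimension of that factor. Take the corresponding $\tau$ from Lemma 2, and require also that $C_1\ge C_{\theta_0}(1+C_0)$.

For each node $y$, cover $\mathcal S\cap B(y,h/4)$ by at most $C$ *tiles* $\mathcal S\cap B(z,\tau h/2)$ with centers in that set. Tiles of different nodes are disjoint. For a set $\mathcal B$ of nodes in $\mathcal V$, put $\mathcal V_{\mathcal B}=\mathcal V\cap\bigcup_{z\in\mathcal B}B(z,h)$. Say that $y$ is *filled from $\mathcal B$* if, for each tile $U$ of $y$, some sample lies in $U+\mathcal V_{\mathcal B}$.

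**Step 4: some boundary node is always filled.** Write $\partial\mathcal A$ for the nodes outside $\mathcal A$ that have a neighbor in $\mathcal A$. We claim that the following event has probability tending to one when $A$ is large.

> For all large node sets $\mathcal A$ in $\mathcal S$ and $\mathcal B$ in $\mathcal V$ whose boundaries are not both empty, some node of $\partial\mathcal A$ is filled from $\mathcal B$, or some node of $\partial\mathcal B$ is filled from $\mathcal A$.

We count sets by their boundaries, as in the Peierls argument. Let $b=\max(|\partial\mathcal A|,|\partial\mathcal B|)\ge1$. There are at most $n^b$ choices of $\partial\mathcal A$. Deleting these nodes leaves at most $Cb$ connected components, and $\mathcal A$ is a union of them. So there are at most $n^b2^{Cb}\le n^{2b}$ choices of $\mathcal A$, and at most $n^{4b}$ pairs.

Fix a pair, and suppose $|\partial\mathcal A|=b$; the other case is symmetric. If no node of $\partial\mathcal A$ is filled, each has a tile $U$ for which $U+\mathcal V_{\mathcal B}$ contains no sample. There are at most $C^b$ choices of these tiles. Since $\mathcal B$ is large, $\operatorname{vol}\mathcal V_{\mathcal B}\ge c$. The union of the $b$ disjoint empty sets therefore has mass at least
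$$cbh^{d_s}\ge cbh^{d_*}=cbA\log n/n.$$
The failure probability is at most $\sum_{b\ge1}(Cn^{4-cA})^b$, which tends to zero for large $A$.

**Step 5: every node is good.** Work on the events of Steps 1 and 4, and let $\mathcal A,\mathcal B$ be the sets of good nodes. Suppose that one of them is not the whole graph. By Step 4 and symmetry, we may assume that some $y\in\partial\mathcal A$ is filled from $\mathcal B$.

Apply Lemma 2 at a good neighbor of $y$, with $Z$ its entire ball. This gives $f\le C_2h^\beta$ on $\mathcal S\cap B(y,h)$. Also $g\le C_1h^\beta$ on $\mathcal V_{\mathcal B}$. By (10), every sample $s+v$ that fills a tile of $y$ is within $C_3h^\beta$ of $\mathcal M'_j$.

Take $\delta_n>(C_3+1)h^\beta$. Such a sample cannot be within $n^{-\beta}$ of any other fitted manifold. It is therefore within $n^{-\beta}$ of $\mathcal M'_j$, and (b) gives the sharper bound $f(s)\le C_0h^\beta$.

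The $\tau h$-neighborhoods of these points $s$ cover $\mathcal S\cap B(y,h/4)$. Lemma 2 now gives
$$f\le C_{\theta_0}(1+C_0)h^\beta\le C_1h^\beta\quad\text{on }\mathcal S\cap B(y,h).$$
So $y$ is good, contradicting $y\in\partial\mathcal A$.

Thus $f\le C_1h^\beta$ on $\mathcal S$ and $g\le C_1h^\beta$ on $\mathcal V$, and (10) yields (4). A union bound over $k$ completes the proof, with $\delta_n$ a sufficiently large multiple of $\rho_n(d_*)$. ∎

### A.6 Proof for the Lower Bounds and for Theorem 5

We perturb $\mathcal M^\circ$, which lies on the unit sphere of $\mathbb R^{D_0}$. For Theorems 1–3, take it to be a product of round spheres, so that $D_0=d+2$. Nondegeneracy is not needed here.

Hiding bumps in empty cells is standard in manifold estimation (Kim and Zhou, 2015). The additional requirement here is that every perturbed manifold be exactly isometric to a product.

Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to one on $(-\infty,1/8]$ and zero on $[1/2,\infty)$. For a small constant $\kappa$ and a scale $h\to0$, put
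$$a=\kappa h^\beta,\qquad a_k=(2k-3)a,\qquad u(t)=a\chi(t/h^2).$$
Since $\beta\ge2$, we have $|u'|\le C\kappa\le1/2$.

**Step 1: folding, with $q=d$ and $D>D_0$.** Take a maximal $2h$-separated set $z_1,\dots,z_N\in\mathcal M^\circ$, so that $N\ge ch^{-d}$. Let $t_j(x)=|x-z_j|^2/2$ and
$$w(t)=\int_t^\infty\Big(1-\sqrt{1-u'(r)^2}\Big)\,dr.$$
For $\sigma\in\{-1,1\}^N$, define a map of $\mathbb R^{D_0}\times\mathbb R$ by
$$\Phi_\sigma(x,y)=\Big(x-\sum_jw(t_j(x))z_j,\ \ y+\sum_j\sigma_ju(t_j(x))\Big).$$
Set $T_{\sigma,k}(x)=\Phi_\sigma(x,a_k)$ for $x\in\mathcal M^\circ$, with any remaining coordinates zero. The $j$th terms vanish outside the *cell* $\mathcal M^\circ\cap B(z_j,h)$, and the cells are disjoint. On each cell, this is the classical bending of Euclidean space along a plane curve.

To verify isometry, let $\xi$ be tangent to $\mathcal M^\circ$ at a point $x$ of cell $j$. Write $\xi=\xi_\perp+\xi_0z_j$ with $\xi_\perp\perp z_j$. Since $\langle x,\xi\rangle=0$, we have $dt_j(\xi)=-\xi_0$. Therefore
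$$dT_{\sigma,k}(\xi)=\Big(\xi_\perp+\sqrt{1-u'^2}\,\xi_0z_j,\ -\sigma_ju'\xi_0\Big),$$
which has norm $|\xi|$.

We can write $w(t)=h^2W(t/h^2)$, where $W$ and its first $\beta$ derivatives are at most $C(a/h^2)^2$. Thus the $i$th derivatives of $u\circ t_j$ and $w\circ t_j$ are at most $Cah^{-i}\le C\kappa$ for $i\le\beta$. So $\Phi_\sigma$ is $C\kappa$-close to the identity in $C^\beta$. In particular, the manifolds $\mathcal M_{\sigma,k}=T_{\sigma,k}(\mathcal M^\circ)$ are at least $a$ apart. Define
$$Y_j=\{(x-w(0)z_j,0):x\in\mathcal M^\circ,\ |x-z_j|\le h/2\}.$$

**Step 2: perturbing one factor, with $q=d_s$ or $q=d_v$.** For $q=d_s$, take a maximal $2h$-separated set $z_1,\dots,z_N\in\mathcal S^\circ$, define $t_j$ as before, and set
$$T_{\sigma,k}(s+v)=\Big(1+a_k+\sum_j\sigma_ju(t_j(s))\Big)s+v.$$
The image $\mathcal M_{\sigma,k}$ is split, and the induced metric is a product.

Suppose points on sheets $k\ne k'$ are at distance $r$. Their $E^\circ$-components then have norms and directions differing by at most $Cr$. Since the sum above is Lipschitz, $|a_k-a_{k'}|\le Cr$. So the sheets are at least $ca$ apart.

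Here cell $j$ is $\{s+v\in\mathcal M^\circ:|s-z_j|<h\}$, and $Y_j$ is its part with $|s-z_j|\le h/2$. For $q=d_v$, perturb $\mathcal V^\circ$ in the same way.

**Step 3: common properties.** Give each $\mathcal M_{\sigma,k}$ weight $1/K$ and its uniform distribution. Each $T_{\sigma,k}$ extends to an ambient map $C\kappa$-close to the identity in $C^\beta$. Such maps preserve regularity up to constants, by the inverse function theorem and the stability of reach under $C^2$ diffeomorphisms (Federer, 1959, Theorem 4.19). For large $L$ and small $\kappa$, all these models therefore belong to $\mathcal P_D(\mathcal M^\circ,\varepsilon)\subset\mathcal P_D$. In each construction:

* $\delta(\mathcal M)\ge ch^\beta$;
* there are $N\ge ch^{-q}$ cells, each sampled with probability at most $Ch^q$;
* $Y_j$ does not depend on $\sigma$ and has volume at least $ch^q$;
* $Y_j\subset\mathcal M_{\sigma,1}$ if $\sigma_j=1$, and $Y_j\subset\mathcal M_{\sigma,2}$ if $\sigma_j=-1$.

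Draw $\sigma$ uniformly. Reveal the manifold index of each sample, its preimage in $\mathcal M^\circ$, and the signs of all occupied cells. This information determines the samples. When $\mathcal S^\circ$ is perturbed, it also determines their fibers.

Flipping the sign of an empty cell changes no Jacobian at a sample point. It affects the likelihood only through the total volumes of the manifolds. All Jacobians are $1+O(h)$, so these volumes change by at most $Ch^{q+1}$. If $nh^q\le\log n$, the likelihood changes by a factor $\exp(O(nh^{q+1}))=1+o(1)$. Consequently,
$$\mathbb P(\sigma_j=1\mid\text{revealed information and all other signs})\in[1/3,2/3]\tag{11}$$
for every empty cell $j$.

**Step 4: linear separation fails.** Take $h^q=c_0\log n/n$ with $c_0$ small. For each $\sigma$, the expected number of empty cells is at least $ch^{-q}(1-Ch^q)^n\ge n^{2/3}$. Their indicators are pairwise negatively correlated. By Chebyshev's inequality, at least $b=\lceil\sqrt n\rceil$ cells are empty with probability tending to one.

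Condition on the revealed information and on any randomness of the learner, so that its representation $\Theta$ is fixed. Choose a point $y_j\in Y_j$ for each of the first $b$ empty cells. If $\Theta$ is linearly separable, some affine halfspace produces the signs $\sigma_j$ on the points $\Theta(y_j)$.

By Sauer's lemma, halfspaces in $\mathbb R^\ell$ produce at most $(b+1)^{\ell+1}$ patterns. By (11), each pattern has conditional probability at most $(2/3)^b$. For $\ell\le n^{1/3}$,
$$(b+1)^{\ell+1}(2/3)^b\to0.$$
The probability of linear separability thus tends to zero on average over $\sigma$, and hence along some sequence of models.

Folding gives the lower bound $\rho_n(d)$ without augmentation. Perturbing the factor of larger dimension gives $\rho_n(d_*)$ without augmentation. Perturbing $\mathcal S^\circ$ gives $\rho_n(d_s)$ with augmentation. This completes the proofs of Theorems 1–4.

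**Step 5: proof for Theorem 5.** In every upper bound, $\hat\Theta$ is constant on each manifold. This proves the first part.

For the second part, take $h^q=1/n$. Each cell is then empty with probability at least $c$. By (11), when cell $j$ is empty, any classifier errs at each point of $Y_j$ with conditional probability at least $1/3$. The sampling density on $Y_j$ is at least $c$ for every $\sigma$. The expected error, averaged over $\sigma$, is therefore at least $cNh^q\ge c$. ∎

### A.7 Proof for Proposition 1

Put $R=\binom{m+1}{2}-p$, so that $R\ge m(m+2)/4$. Fix the first-order jet of an immersion into the sphere. The radial component of $\alpha$ is a nonzero multiple of the metric $g$. The other components $B_1,\dots,B_{p-1}$ range freely over symmetric bilinear forms as the second-order jet varies. We show that the degenerate tuples have codimension greater than $m$.

The tuples for which $g,B_1,\dots,B_{p-1}$ are linearly dependent have codimension at least $R+1>m$.

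For any other degenerate tuple, (1) gives a nonzero symmetric trilinear form
$$\Gamma(X,X',X'')=\langle\alpha(X,X'),\Lambda X''\rangle.$$
Its space of contractions $W=\{\Gamma(\cdot,\cdot,X)\}$ lies in $\operatorname{span}(g,B_1,\dots,B_{p-1})$. Let $r=\dim W$, so $1\le r\le m$. Then $\Gamma$ descends to an $r$-dimensional quotient of the tangent space. Up to scale, such forms have at most $r(m-r)+\binom{r+2}{3}-1$ parameters.

If $r<m$, all forms in $W$ have a nontrivial kernel, so $g\notin W$. Hence $W$ has dimension at least $r'=\min(r,m-1)$ modulo $g$. For fixed $W$, the containment above imposes codimension at least $r'R$. It suffices to check that
$$r'R\ge m+r(m-r)+\binom{r+2}{3}\qquad(1\le r\le m).$$

The right side divided by $r$ is convex in $r$, with endpoint values $2m$ and $1+(m+1)(m+2)/6$. For $m\ge7$ we have $R\ge2m$ and
$$\frac{m-1}{m}R\ge\frac{(m-1)(m+2)}4\ge1+\frac{(m+1)(m+2)}6.$$
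These inequalities cover both $r<m$ and $r=m$.

The degenerate jets thus form, in local coordinates, a semialgebraic set of codimension greater than $m$. By Thom's jet transversality theorem, a dense set of embeddings avoids it at every point. Openness follows from compactness. ∎
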